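# The Feynman–Kac formula for HJB equations with Lipschitz data: a short proof by equicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the minimal solution of the backward stochastic differential equation (BSDE) with nonpositive jumps produced by control randomization is independent of the randomized control and is a viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation. This theorem of Kharroubi and Pham [12] underlies the algorithm of Kharroubi, Langrené and Pham [9]. We assume Lipschitz time-homogeneous data, a bounded control set and a finite intensity of full support. The volatility may be controlled and degenerate, and the driver may depend on $(Y,Z)$. One linearization identity shows that the penalized solutions are equicontinuous in time, state and control, and the same identity gives both viscosity inequalities. Existence of the minimal solution is proved along the way.

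## 1 Introduction

The subject of this note is the fully nonlinear equation

$$
\sup_{a\in A}\mathcal Hv(t,x,a)=0\ \text{ on }[0,T)\times\mathbb R^d,\qquad v(T,\cdot)=g, \tag{1.1}
$$

where $A\subset\mathbb R^q$ is a nonempty bounded Borel set and

$$
\mathcal Hv(t,x,a)=\partial_tv+b(x,a)\cdot D_xv+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(x,a)D_x^2v\big)+f\big(x,a,v,\sigma^\top(x,a)D_xv\big).
$$

Control randomization represents (1.1) as follows. Take a Brownian motion $W$ and an independent Poisson random measure $\mu$ on $\mathbb R_+\times A$, with intensity $ds\,\lambda(d\zeta)$ and compensated measure $\tilde\mu$. Let $(\mathcal F_s)$ be their augmented filtration. Given $(t,x,a)$, let $I$ start from $a$ at time $t$ and jump to $\zeta$ at each later atom $(s,\zeta)$ of $\mu$. Let $X$ solve

$$
dX_s=b(X_s,I_s)\,ds+\sigma(X_s,I_s)\,dW_s,\qquad X_t=x.
$$

The constrained BSDE on $[t,T]$ is

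$$
\begin{aligned}
&Y_s=g(X_T)+\int_s^Tf(X_r,I_r,Y_r,Z_r)\,dr+K_T-K_s-\int_s^TZ_r\,dW_r-\int_s^T\!\!\int_AU_r(\zeta)\,\tilde\mu(dr,d\zeta),\\
&U\le0\qquad d\mathbb P\otimes ds\otimes d\lambda\text{-a.e.}
\end{aligned}\tag{1.2}
$$

Throughout, $Y$ is adapted and càdlàg, $Z$ and $U$ are predictable, and

$$
\|Y\|^2:=\mathbb E\sup_{s}|Y_s|^2<\infty,\qquad \|(Z,U)\|^2:=\mathbb E\int_t^T\Big(|Z_s|^2+\int_AU_s^2\,d\lambda\Big)ds<\infty. \tag{1.3}
$$

The process $K$ is adapted, càdlàg and nondecreasing, with $K_t=0$ and $K_T\in L^2$. A solution is *minimal* if its component $Y$ lies below that of every other solution.

We assume the following.

1. The functions $b$ and $\sigma$ are $L$-Lipschitz in $(x,a)$.
2. The functions $f$ and $g$ are $L$-Lipschitz in all their arguments.
3. The measure $\lambda$ is finite and charges every nonempty relatively open subset of $A$.

These are the assumptions of [9]. The support condition is left implicit there and is stated in the companion paper [10]. It cannot be dropped. Indeed, take $A=\{0,1\}$, $\lambda=\delta_0$, $b=\sigma=g=0$ and $f=a$. The minimal solution started from $a=0$ vanishes, whereas (1.1) reads $\partial_tv+1=0$.

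A continuous function $v$ with $v(T,\cdot)=g$ is a *viscosity solution* of (1.1) if the following holds. Whenever $\varphi\in C^{1,2}([0,T]\times\mathbb R^d)$ and $v-\varphi$ has a local maximum (resp. minimum) equal to $0$ at $(t,x)$ with $t<T$, one has $\sup_a\mathcal H\varphi(t,x,a)\ge0$ (resp. $\le0$).

**Theorem 1.1** ([12]; Theorem 1.1 of [9]). *Under Assumptions 1–3, the BSDE (1.2) has a minimal solution for every $(t,x,a)$. There is a continuous function $y$, the same for all initial data, such that $Y_s=y(s,X_s,I_s)$. This function does not depend on its last argument, and it is a viscosity solution of (1.1).*

The introduction of [12] observes that independence of $a$ follows formally from the constraint if $y$ is continuous. Continuity is not known at that stage of their proof, which therefore uses discontinuous viscosity solutions, inf-convolution and semiconcave approximation.

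We prove continuity first, using two observations. Two copies of $I$ driven by the same $\mu$ merge at the first jump, so their distance never increases, whatever the intensity. Also, the penalty that enforces the constraint vanishes on processes without jumps. We apply the second observation to a solution frozen after its terminal time, and later to a test function.

Section 2 proves that the penalized solutions are equicontinuous and passes to the limit. Section 3 deduces Theorem 1.1 and compares the proof with earlier ones. Section 4 concludes. We do not reprove the error estimates for the discrete scheme in Section 2 of [9]. An independent appendix shows that the last of them fails in its stated generality.

## 2 Penalization scheme

Besides classical stochastic calculus, we use one result [15, Lemma 2.4]:

> A BSDE driven by $(W,\tilde\mu)$ has a unique solution satisfying (1.3) if its terminal value is in $L^2$ and its driver $F(s,y,z,u)$ is predictable, uniformly Lipschitz in $(y,z,u)$, with $u\in L^2(\lambda)$, and such that $\mathbb E\int|F(s,0,0,0)|^2ds<\infty$.

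Fix a forward pair $(X,I)$ on $[t,T]$. Its initial value may be any square-integrable $\mathcal F_t$-measurable variable. For an integer $n\ge0$, call $Y$ an *$n$-solution with defect $V$* if

$$
dY_s=-\Big(f(X_s,I_s,Y_s,Z_s)+n\int_AU_s^+\,d\lambda\Big)ds-dV_s+Z_s\,dW_s+\int_AU_s(\zeta)\,\tilde\mu(ds,d\zeta). \tag{2.1}
$$

Here $(Y,Z,U)$ satisfies (1.3), and $V$ is adapted and càdlàg with total variation $\operatorname{Var}V\in L^2$. A solution of (1.2) is an $n$-solution with defect $K$, for every $n$.

The *penalized solution* $(Y^n,Z^n,U^n)$ is the unique $n$-solution with zero defect and terminal value $g(X_T)$. For deterministic initial data $(x,a)$, it can be constructed in the filtration of the increments of $(W,\mu)$ after $t$. Hence

$$
y_n(t,x,a):=Y^n_t
$$

is deterministic. These increments are stationary and the data do not depend on time, so this number depends on $t$ and $T$ only through $T-t$.

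Constants $C$ may change from line to line, but never depend on $n$.

### 2.1 Linearization

All our comparisons come from the following identity. We write $\mathbb E_s^{\mathbb Q}=\mathbb E^{\mathbb Q}[\,\cdot\mid\mathcal F_s]$.

**Lemma 2.1** [linearization]. *Let $Y,Y'$ be $n$-solutions with defects $V,V'$. There exist a probability $\mathbb Q\sim\mathbb P$, equal to $\mathbb P$ on $\mathcal F_t$, and a continuous adapted process $\Gamma$ with $\Gamma_t=1$ and $e^{-LT}\le\Gamma\le e^{LT}$, such that*

$$
\Gamma_s(Y_s-Y'_s)=\mathbb E^{\mathbb Q}_s\Big[\Gamma_\tau(Y_\tau-Y'_\tau)+\int_{(s,\tau]}\Gamma\,d(V-V')\Big] \tag{2.2}
$$

*for every $s\in[t,T]$ and every stopping time $\tau$ with values in $[s,T]$. Moreover, $dW=\beta\,ds+dW^{\mathbb Q}$, where $|\beta|\le L$ and $W^{\mathbb Q}$ is a $\mathbb Q$-Brownian motion.*

*Proof.* Write $\delta Y=Y-Y'$, and similarly for the other processes. Difference quotients give progressive processes $\alpha,\beta$ and a predictable field $\gamma$, with $|\alpha|,|\beta|\le L$ and $0\le\gamma\le n$, such that

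$$
f(X,I,Y,Z)-f(X,I,Y',Z')=\alpha\,\delta Y+\beta\cdot\delta Z,\qquad nU^+-n(U')^+=\gamma\,\delta U.
$$

The martingale $N=\int_t^\cdot\beta\,dW+\int_t^\cdot\!\int_A\gamma\,d\tilde\mu$ has nonnegative jumps, and $d\langle N\rangle\le(L^2+n^2\lambda(A))\,ds$. Its stochastic exponential $\mathcal E(N)$ is therefore a positive square-integrable martingale. Set $d\mathbb Q=\mathcal E(N)_T\,d\mathbb P$.

By Girsanov's theorem, $W^{\mathbb Q}$ is a $\mathbb Q$-Brownian motion and the compensated measure of $\mu$ under $\mathbb Q$ is $\tilde\mu^{\mathbb Q}=\tilde\mu-\gamma\,ds\,d\lambda$. With $\Gamma=\exp\int_t^\cdot\alpha\,ds$, equation (2.1) gives

$$
d(\Gamma\,\delta Y)+\Gamma\,d(\delta V)=\Gamma\,\delta Z\,dW^{\mathbb Q}+\Gamma\int_A\delta U\,d\tilde\mu^{\mathbb Q}.
$$

Thus $\Gamma\,\delta Y+\int\Gamma\,d(\delta V)$ is a local $\mathbb Q$-martingale. Its supremum is in $L^2(\mathbb P)$, hence in $L^1(\mathbb Q)$ by the Cauchy–Schwarz inequality. It is therefore a martingale, and optional stopping gives (2.2). ∎

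As a first consequence, every solution $\bar Y$ of (1.2) satisfies

$$
Y^n\le Y^{n+1}\le\bar Y\qquad(n\ge0). \tag{2.3}
$$

Indeed, for each $n$, both $Y^{n+1}$ and $\bar Y$ are $n$-solutions with nondecreasing defects, namely $\int\!\int(U^{n+1})^+d\lambda\,ds$ and $\bar K$. Compare each with $Y^n$ by (2.2), taking $\tau=T$.

### 2.2 Equicontinuity

The next estimate is the main step. It treats time, state and control together.

**Proposition 2.1** [equicontinuity]. *There is a constant $C$ such that, for all $n$ and all arguments,*

$$
|y_n(t,x,a)-y_n(t',x',a')|\le C\Big(|x-x'|+|a-a'|+(1+|x|+|x'|)\,|t-t'|^{1/2}\Big). \tag{2.4}
$$

*Moreover, almost surely $Y^n_s=y_n(s,X_s,I_s)$ for all $s\in[t,T]$.*

*Proof.* Suppose $t'=t+h$ with $h\ge0$, and put $S=T-h$. Start $(X,I)$ from $(x,a)$ and $(X',I')$ from $(x',a')$, both at time $t$ and with the same noise. Let $Y'$ be the penalized solution for $(X',I')$ on $[t,S]$ with terminal value $g(X'_S)$. Since $S-t=T-t'$, we have $Y'_t=y_n(t',x',a')$.

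Extend $Y'$ to $(S,T]$ by $Y'=g(X'_S)$, $Z'=0$ and $U'=0$. The penalty vanishes on this interval. Hence, relative to $(X,I)$, the process $Y'$ is an $n$-solution with defect

$$
dV'_s=\big(\mathbf 1_{\{s\le S\}}f(X'_s,I'_s,Y'_s,Z'_s)-f(X_s,I_s,Y'_s,Z'_s)\big)\,ds.
$$

Lemma 2.1, applied to $Y^n$ and $Y'$, yields

$$
|Y^n_t-Y'_t|\le C\,\mathbb E_t^{\mathbb Q}\Big[|X_T-X'_S|+\int_t^S\!\big(|X_s-X'_s|+|I_s-I'_s|\big)ds+\int_S^T\!\big(1+|X_s|+|X'_S|\big)ds\Big]. \tag{2.5}
$$

The processes $I$ and $I'$ coincide from the first jump on, so $|I_s-I'_s|\le|a-a'|$ on every path. Under $\mathbb Q$, the forward equations are driven by $W^{\mathbb Q}$, with drift $b+\sigma\beta$ and volatility $\sigma$. Since $|\beta|\le L$ and $A$ is bounded, the Lipschitz and linear growth constants of these coefficients do not depend on $n$. Itô's isometry and Gronwall's lemma give the usual bounds

$$
\mathbb E_t^{\mathbb Q}|X_s-X'_s|^2\le C\big(|x-x'|^2+|a-a'|^2\big),\qquad \mathbb E_t^{\mathbb Q}|X_s-X_r|^2\le C(1+|x|^2)\,|s-r|,
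$$

and the analogue of the second bound for $X'$. Insert these in (2.5), using $|X_T-X'_S|\le|X_T-X_S|+|X_S-X'_S|$. This proves (2.4).

For $h=0$, the same computation applies to square-integrable $\mathcal F_t$-measurable initial data, and gives

$$
|Y^n_t-Y'_t|\le C\big(|X_t-X'_t|+|I_t-I'_t|\big).
$$

By uniqueness, the identity $Y^n_t=y_n(t,X_t,I_t)$ holds when $(X_t,I_t)$ takes finitely many values. The last bound and (2.4) extend it to all such initial data by approximation. Restarting the equations at time $s$ gives $Y^n_s=y_n(s,X_s,I_s)$ a.s. Both sides are càdlàg, so they agree for all $s$ simultaneously. ∎

Now compute the jump of $Y^n$ at an atom $(s,\zeta)$ of $\mu$ in two ways, from (2.1) and from Proposition 2.1:

$$
U^n_s(\zeta)=y_n(s,X_s,\zeta)-y_n(s,X_s,I_{s-}). \tag{2.6}
$$

Both sides are predictable and agree at the atoms of $\mu$. By the compensation formula, (2.6) holds $d\mathbb P\otimes ds\otimes d\lambda$-a.e.

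### 2.3 Limits

Taking $t'=T$ and $x'=x$ in (2.4) shows that $|y_n(t,x,a)|\le C(1+|x|)$. By (2.3), $y_n$ increases to a finite function $y$. This function satisfies (2.4) and $y(T,x,a)=g(x)$. By equicontinuity, the convergence is uniform on bounded sets.

**Proposition 2.2** [minimal solution]. *For every $(t,x,a)$, the BSDE (1.2) has a minimal solution, with $K$ continuous and*

$$
Y_s=y(s,X_s,I_s),\qquad U_s(\zeta)=y(s,X_s,\zeta)-y(s,X_s,I_{s-}). \tag{2.7}
$$

*Proof.* Constants in this proof may depend on $x$. Define $Y$ by (2.7). Each path of $(X,I)$ is bounded, so $\sup_s|Y^n_s-Y_s|\to0$ a.s. Domination by $C(1+\sup_s|X_s|)$ gives $\|Y^n-Y\|\to0$.

Write $Y^n=Y^n_t-B^n+M^n$, where $M^n$ is the martingale part and

$$
B^n=\int_t^\cdot f(X_s,I_s,Y^n_s,Z^n_s)\,ds+K^n,\qquad K^n=n\int_t^\cdot\!\int_A(U^n_s)^+\,d\lambda\,ds.
$$

Put $m_n=\|M^n_T\|_{L^2}=\|(Z^n,U^n)\|$. The $L^2$ norm of $\int_t^T|f(X_s,I_s,Y^n_s,Z^n_s)|\,ds$ is at most $C(1+m_n)$. Solving the equation for $K^n_T$, and using that $K^n$ is nondecreasing, we obtain

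$$
\|K^n_T\|_{L^2}+\|\operatorname{Var}B^n\|_{L^2}\le C(1+m_n).
$$

Let $D=D_t-B+M$ denote either $Y^n$ or $Y^n-Y^k$. Since $B$ is continuous, Itô's formula for $D^2$ gives

$$
\mathbb E M_T^2=\mathbb E\Big[D_T^2-D_t^2+2\int_t^TD\,dB\Big]\le\|D\|^2+2\|D\|\,\|\operatorname{Var}B\|_{L^2}.
$$

For $D=Y^n$, this reads $m_n^2\le C(1+m_n)$, so $(m_n)$ is bounded. For $D=Y^n-Y^k$, it then shows that $(Z^n,U^n)$ is a Cauchy sequence. Let $(Z,U)$ be its limit. By (2.6), $U$ is given by (2.7).

By Doob's inequality and the Lipschitz property of $f$, every term of the penalized equation other than $K^n$ converges in the norm $\|\cdot\|$. Hence $K^n$ also converges, to a continuous nondecreasing process $K$, and $(Y,Z,U,K)$ satisfies the equation in (1.2). The constraint holds because

$$
\mathbb E\int_t^T\!\!\int_AU_s^+\,d\lambda\,ds=\lim_{n\to\infty}\frac{\mathbb EK^n_T}{n}=0.
$$

Minimality follows from (2.3). ∎

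## 3 Application to the HJB equation

Two assertions of Theorem 1.1 remain. For processes started at time $t<T$, let $\theta$ be the first time after $t$ at which $\mu$ has an atom, capped at $T$. Almost surely, $\theta>t$ and $I$ is constant on $[t,\theta)$.

### 3.1 Independence of the control

**Proposition 3.1.** *The function $y(t,x,a)$ does not depend on $a$.*

*Proof.* This is clear for $t=T$. Let $t<T$ and start from $(x,a)$. By (2.7), the constraint and Fubini's theorem, almost every path satisfies

$$
y(s,X_s,\zeta)\le y(s,X_s,a)\qquad\text{for } ds\otimes d\lambda\text{-a.e. }(s,\zeta)\in(t,\theta)\times A.
$$

Fix such a path. Both sides are continuous in $(s,\zeta)$ and $\lambda$ has full support, so the inequality holds on all of $(t,\theta)\times A$. Letting $s\downarrow t$ gives $y(t,x,\zeta)\le y(t,x,a)$. Since $a$ and $\zeta$ are arbitrary, equality holds. ∎

From now on we write $y(t,x)$. Thus $Y^n_s\le Y_s=y(s,X_s)$.

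### 3.2 Viscosity property

**Proposition 3.2.** *The function $y$ is a viscosity solution of (1.1).*

*Proof.* Continuity and the terminal condition are already known. Let $y-\varphi$ have a local extremum equal to $0$ at $(t,x)$, with $t<T$. After multiplying by a cutoff, we may assume that $\varphi$ has compact support. For $0<r<T-t$, set

$$
O_r=[t,t+r]\times\{\xi:|\xi-x|\le r\},\qquad \tau_r=\inf\{s\ge t:|X_s-x|\ge r\}\wedge(t+r).
$$

Start $(X,I)$ from $(x,a)$ at time $t$. By Itô's formula, $\varphi(s,X_s)$ satisfies (2.1) with $Z=\sigma^\top D_x\varphi$ and $U=0$. It is thus an $n$-solution for every $n$, with the same defect $-\int_t^\cdot\mathcal H\varphi(s,X_s,I_s)\,ds$.

*Local minimum.* Suppose that $\mathcal H\varphi(t,x,a)>0$ for some $a$, and start from this $a$. Choose $r$ so that $y\ge\varphi$ and $\mathcal H\varphi(\cdot,\cdot,a)>0$ on $O_r$. Apply Lemma 2.1 to $Y$ and $\varphi(\cdot,X)$, with $n=0$ and $\tau=\tau_r\wedge\theta$:

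$$
0=\mathbb E^{\mathbb Q}\Big[\Gamma_\tau\,(y-\varphi)(\tau,X_\tau)+\int_t^\tau\Gamma_s\,dK_s+\int_t^\tau\Gamma_s\,\mathcal H\varphi(s,X_s,a)\,ds\Big].
$$

The first two terms are nonnegative, and the third is positive because $\tau>t$. This contradiction proves $\sup_a\mathcal H\varphi(t,x,a)\le0$.

*Local maximum.* Adding $|s-t|^2+|\xi-x|^4$ to $\varphi(s,\xi)$ near $(t,x)$ makes the maximum strict without changing $\mathcal H\varphi(t,x,\cdot)$. Suppose that $\sup_a\mathcal H\varphi(t,x,a)<0$. The functions $\mathcal H\varphi(\cdot,\cdot,a)$, $a\in A$, are equicontinuous at $(t,x)$. Hence, for small $r$, we have $\mathcal H\varphi\le0$ on $O_r\times A$ and $y<\varphi$ on $O_r\setminus\{(t,x)\}$.

The point $(\tau_r,X_{\tau_r})$ lies in a fixed compact subset of $O_r\setminus\{(t,x)\}$. So there is $\eta>0$, independent of $n$, such that

$$
Y^n_{\tau_r}-\varphi(\tau_r,X_{\tau_r})\le(y-\varphi)(\tau_r,X_{\tau_r})\le-\eta.
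$$

Fix any $a$ and apply Lemma 2.1 to $Y^n$ and $\varphi(\cdot,X)$:

$$
y_n(t,x,a)-\varphi(t,x)=\mathbb E^{\mathbb Q}\Big[\Gamma_{\tau_r}\big(Y^n_{\tau_r}-\varphi(\tau_r,X_{\tau_r})\big)+\int_t^{\tau_r}\Gamma_s\,\mathcal H\varphi(s,X_s,I_s)\,ds\Big]\le-\eta\,e^{-LT}.
$$

The left side tends to $0$ as $n\to\infty$, a contradiction. Hence $\sup_a\mathcal H\varphi(t,x,a)\ge0$. ∎

Propositions 2.2, 3.1 and 3.2 prove Theorem 1.1.

### 3.3 Comparisons with [12] and later work

The penalization is that of [11, 12]. The ordering (2.3) and the bound on $m_n$ correspond to Lemmas 2.1–2.3 of [12]. The two proofs differ as follows.

| Step | In [12] | Here |
|---|---|---|
| Upper bound on $Y^n$ | A constrained solution, constructed separately | The case $t'=T$ of (2.4) |
| Passage to the limit | Monotonic limit theorem with jumps | Uniform convergence and Itô's formula |
| Independence of $a$ | Discontinuous viscosity solutions, inf-convolution, semiconcave approximation | Continuity along one path |
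| Viscosity property | Limits of penalized integro-differential equations | Two uses of (2.2) |

The argument of [12] also requires that $A$ be the closure of a connected interior and that $\lambda(\partial A)=0$. Neither is needed here. On the other hand, [12] allows jumps in $X$, which appear neither in [9] nor in this note.

A second route, introduced by Fuhrman and Pham [8] and streamlined in Fuhrman's survey [7], identifies $Y$ with the value of the original control problem. The HJB equation can then be derived from a randomized dynamic programming principle, as in [3]. These works treat drivers that do not depend on $(Y,Z)$, and they rest on the equivalence between the original and randomized problems. The present proof uses no control problem.

Proposition 2.1 has two close precedents.

- Cosso, Fuhrman and Pham [4, Lemmas 3.1–3.2] use a change of intensity to obtain a Lipschitz bound in $x$ that is uniform in $n$. They work on an infinite horizon, with a driver free of $Z$, and return to [12] for independence of $a$.
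- Kharroubi, Langrené and Pham [10, Lemma 3.1 and Corollary 3.1] use two forward processes with the same noise to obtain Lipschitz bounds in $(x,a)$ for their discretely constrained equation.

What is added here is the joint estimate (2.4) for the penalized equations, and its use to replace the steps in the table.

The remaining ideas are borrowed. Lemma 2.1 is the classical linearization behind the comparison theorems of [6, 14]. The passage from uniform convergence of $Y^n$ to strong convergence of the martingale parts follows the treatment of reflected BSDEs in [5]. Comparing a solution with a test function up to an exit time is the usual semilinear argument [13]. Related results are the regularity estimates under constraints on $Z$ in [2], and the derivation of independence of $a$ from the penalty for pure jump processes in [1].

## 4 Conclusion

For Lipschitz data, a bounded control set and a finite intensity of full support, the representation of the HJB equation by a BSDE with nonpositive jumps follows from one linearization identity and elementary estimates on the forward equation.

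Two extensions are not treated here:

- time-dependent coefficients, for which the time shift in Proposition 2.1 produces additional terms;
- state processes with jumps, as in the full setting of [12].

## Appendix. The projection estimate of [9]

This appendix is not used above. We follow the notation and numbering of the 2013 arXiv version of [9].

At the last time step $i=N-1$, Proposition 2.2 of that paper bounds $\mathbb E|Y^R_i-\hat Y^R_i|^2$ by a constant times

$$
\mathbb E\operatorname*{ess\,sup}_a\mathbb E_{i,a}\big|\mathcal Y^R_i-\mathcal P^Y_i\mathcal Y^R_i\big|^2+\mathbb E\operatorname*{ess\,sup}_a\mathbb E_{i,a}\big|\mathcal Z^R_i-\mathcal P^Z_i\mathcal Z^R_i\big|^2. \tag{A.1}
$$

The constant does not depend on $g$, on the truncation level or on the regression basis. For a general basis, this bound fails.

Take $d=q=1$, $X=W$, $f=0$, $L_f=1$, $N=T=2$ and $t_i=i$. Let $A=[0,1]$ with Lebesgue intensity and $I_0=0$. For $m>0$, let $g(x)=1\wedge(x-m)^+$ and $R_X=m+1$. Then $Y^R_1=\mathcal Y^R_1=\psi(W_1)$, where $\psi(x)=\mathbb E\,g(x+W_1)$ increases to $1$. Both $\mathcal Y^R_1$ and $\mathcal Z^R_1$ are functions of $W_1$ with second moment at most $\mathbb E\,g(W_2)^2$, which tends to $0$ as $m\to\infty$.

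Let $(B_j)$ enumerate the sets $J\cup[k,\infty)$, where $k\in\mathbb N$ and $J$ is a bounded open interval with rational endpoints. Partition $(1/2,1]$ into intervals $A_j$ of positive length. For both regressions, use the single basis function

$$
p(x,a)=1\ \text{ if }a\le\tfrac12,\qquad p(x,a)=\mathbf 1_{B_j}(x)\ \text{ if }a\in A_j.
$$

Since $\mathbb P(I_1\le1/2)\ge1/2$, the projection of a variable $\xi$ is $c\,p(W_1,I_1)$ with $|c|\le2\,\mathbb E|\xi|$. Hence (A.1) tends to $0$ as $m\to\infty$.

For a constant control $a\in A_j$, however, the projection entering $\hat Y^R_1$ is

$$
\mathbb E[\psi(W_1)\mid W_1\in B_j]\,\mathbf 1_{B_j}(W_1).
$$

At any point $x$, this can be made arbitrarily close to $1$ by taking $k$ large and then $J\ni x$ small. The truncation at $C_y\ge1$ has no effect. Therefore $\hat Y^R_1\ge1$, whether its supremum runs over constant or feedback controls. It follows that

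$$
\mathbb E|Y^R_1-\hat Y^R_1|^2\ge\mathbb E\big(1-\psi(W_1)\big)^2\longrightarrow1\qquad(m\to\infty),
$$

which contradicts the bound.
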